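# Incompressible Transit Clusters in Causal Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering simplifies a causal data fusion problem by representing a group of variables with fewer vertices. Replacing a transit cluster by a single vertex can destroy identifiability, and the standard examples of this loss are clusters of only two vertices. We ask whether some fixed number of vertices is always enough, and show that it is not. For every $k$, we construct a clustered graph and a set of input distributions with the following property: if the cluster is a history of alternating covariates and exposures, the causal effect is identifiable exactly when the history has at most $k$ periods. Identification therefore distinguishes infinitely many transit clusters, and no replacement of bounded size preserves it in all problems. This remains true when the cluster has one parent and one child and there are only seven input distributions. We also describe a class of input distributions for which the number of periods is irrelevant and a single vertex suffices, once the inputs are supplemented with experiments on the cluster.

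## 1. Introduction

Evidence on a causal question is often spread over cohorts, case-control studies and trials. Causal data fusion asks whether such sources jointly determine the effect of interest (Bareinboim and Pearl, 2016). For sources of unrestricted form, the main tool is a search over do-calculus derivations (Tikka et al., 2021). The search becomes expensive in large graphs, and do-calculus is incomplete in this setting (Kivva et al., 2026). It is therefore useful to shrink a graph in ways that preserve identifiability itself, whatever method is applied afterwards.

One such reduction is clustering. Tikka et al. (2023) introduced transit clusters, in which influence enters through receivers and leaves through emitters. For a single observational source, they gave conditions under which a transit cluster can be replaced by one vertex. Further classes of clusters have been studied by Nykänen et al. (2026) and Tabell et al. (2026b). Tabell et al. (2026a) extended transit clusters to data fusion and gave sufficient conditions for clustering to be identification invariant. When their conditions are inconclusive, the analysis returns to the unclustered variables.

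The examples of lost identifiability in Tikka et al. (2023) and Tabell et al. (2026a) use a cluster of the form $R \to E$. This suggests keeping two vertices, or perhaps a few more, in place of one. A result of this kind holds for cluster DAGs (Anand et al., 2023). Yvernes et al. (2025) showed that three vertices per cluster suffice to decide whether a rule of do-calculus fails in some compatible graph. That result quantifies over all internal structures. We are not aware of a corresponding bound, or of an obstruction to one, for preserving the behavior of a given cluster in data fusion.

In this paper, we show that no such bound exists. The obstruction is the path

$$R_1 \to E_1 \to R_2 \to E_2 \to \cdots \to R_n \to E_n, \tag{1}$$

where the $R_i$ are receivers and the $E_i$ are emitters. It describes $n$ periods of a time-varying covariate and a time-varying exposure. For each $k$, we give a data fusion problem that is identifiable if $n \le k$ and non-identifiable if $n > k$. Every data source treats the cluster as an undivided block, yet the sources jointly detect its length. We complement this with a positive result for prospective inputs, under which the length has no effect.

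The sections proceed as follows. Section 2 fixes the notation. Section 3 defines the number of rounds of a cluster and states the threshold results, and Section 4 derives the limits they place on graph reduction. Section 5 treats prospective inputs, Section 6 gives two examples, and Section 7 concludes.

## 2. Notations and Definitions

We work in the framework of Tabell et al. (2026a). Capital letters stand for variables, small letters for their values, and bold letters for sets. In a structural causal model (SCM; Pearl, 2009), each member of $\mathbf V$ is a function of its parents in a directed acyclic graph $\mathcal G$ over $\mathbf V \cup \mathbf U$. A function may ignore some of its arguments. The members of $\mathbf U$ are independent and have no parents. Those with a single child are dedicated error terms and are omitted from graphs. The others are called *latent*. Throughout, the variables in $\mathbf V$ have finite ranges of arbitrary size.

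The data sources are a set of input distributions $\mathcal I = \{p(\mathbf a_i \mid \mathrm{do}(\mathbf b_i), \mathbf c_i)\}_i$, each known for all values of its arguments.

**Definition 1 (Identifiability).** The effect $p(\mathbf y \mid \mathrm{do}(\mathbf x))$ is *identifiable* from $(\mathcal G, \mathcal I)$ if any two SCMs for $\mathcal G$ that satisfy $p(\mathbf v) > 0$ and agree on $\mathcal I$ also agree on the effect.

A *receiver* of a vertex set $\mathbf T$ is a member with a parent outside $\mathbf T$. An *emitter* is a member with a child outside $\mathbf T$. We only consider sets that have both receivers and emitters, and whose emitters belong to $\mathbf V$.

**Definition 2 (Transit cluster; Tikka et al., 2023).** The set $\mathbf T$ is a *transit cluster* if

- (a) the receivers share their parents outside $\mathbf T$, and the emitters share their children outside $\mathbf T$;
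- (b) each receiver has a directed path to an emitter, and each emitter has a directed path from a receiver, where paths of length zero are allowed;
- (c) each member remains connected to a receiver or an emitter after the edges into receivers and out of emitters are deleted.

The *structure* $\mathcal T$ of a transit cluster is the subgraph induced by $\mathbf T$, with its receivers, emitters and latent vertices marked. It is *latent-free* if $\mathbf T \subset \mathbf V$. The rest of the identification problem is described by a host.

**Definition 3 (Host).** A *host* $\mathcal H$ consists of a causal graph $\mathcal G'$, input distributions $\mathcal I'$, an effect $p(\mathbf y \mid \mathrm{do}(\mathbf x))$, and a non-latent vertex $T \notin \mathbf X \cup \mathbf Y$ that has a parent and a child. The problem $\mathcal H[\mathcal T]$ is obtained by substituting $\mathcal T$ for $T$. The parents of $T$ become parents of every receiver, the children of $T$ become children of every emitter, and $T$ is replaced by $\mathbf T \cap \mathbf V$ in every input.

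Clustering $\mathbf T$ in $\mathcal H[\mathcal T]$ gives back $\mathcal H$. We say that $\mathcal H[\mathcal T]$ is identifiable if its causal effect is.

**Definition 4 (Interchangeability).** Structures $\mathcal T$ and $\mathcal T^*$ are *interchangeable* if, for every host $\mathcal H$, the problems $\mathcal H[\mathcal T]$ and $\mathcal H[\mathcal T^*]$ are both identifiable or both non-identifiable.

Thus two structures are interchangeable when replacing one by the other is always identification invariant. It is necessary to quantify over hosts. A single host separates structures into at most two classes, and choosing a representative of the right class amounts to solving the identification problem.

## 3. Counting the Rounds of a Transit Cluster

We introduce a measure of feedback inside a cluster and construct hosts that detect it. The proofs are in Appendix A.

### 3.1 Basic Concepts of Rounds

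**Definition 5 (Rounds).** A *$k$-round ordering* of a latent-free structure is a partition of $\mathbf T$ into a sequence of possibly empty sets $\mathbf L_1, \mathbf D_1, \dots, \mathbf L_k, \mathbf D_k$ such that no edge points to an earlier set, all receivers lie in $\mathbf L = \bigcup_i \mathbf L_i$, and all emitters lie in $\mathbf D = \bigcup_i \mathbf D_i$. The *number of rounds* $\mathrm{rd}(\mathcal T)$ is the least such $k$, and is infinite if there is none.

**Definition 6 (Longitudinal structure).** An *alternating path with $n$ periods* is a directed path of the form (1) in which every $R_i$ is a receiver and every $E_i$ is an emitter. A structure is *longitudinal with $n$ periods* if it consists of such a path and any additional forward edges, and no vertex is both a receiver and an emitter.

A longitudinal structure with $n$ periods has $n$ rounds. The next lemma bounds the number of rounds and records the g-formula of Robins (1986) in the form that we need.

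**Lemma 7.** *Let $\mathcal T$ be a latent-free structure in which no receiver is an emitter.*

*(a) We have $\mathrm{rd}(\mathcal T) \le |\mathbf T|/2$.*

*(b) Fix a $k$-round ordering and a host. Let $\mathbf A, \mathbf B, \mathbf C \subset \mathbf V \setminus \mathbf T$ be disjoint, where $\mathbf C$ contains no descendant of $\mathbf T$. Then, with $q = p(\cdot \mid \mathrm{do}(\mathbf b), \mathbf c)$,*

$$p(\mathbf a \mid \mathrm{do}(\mathbf b, \mathbf t), \mathbf c) = \sum_{\mathbf l} q(\mathbf l, \mathbf d, \mathbf a) \prod_{i=1}^k \frac{q(\mathbf l_{\le i}, \mathbf d_{<i})}{q(\mathbf l_{\le i}, \mathbf d_{\le i})}, \tag{2}$$

*where $\mathbf d$ is the restriction of $\mathbf t$ to $\mathbf D$.*

### 3.2 Identification Based on the Number of Rounds

For $k \ge 1$, let $m = 2k+1$ and $\mathbf Z = \{Z_1, \dots, Z_m\}$. The host $\mathcal H_k$ has a latent variable $U$ and the edges

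$$T \to Y, \qquad T \leftarrow U \to Y, \qquad X \to Y, \qquad Z_i \to Y \quad (i = 1, \dots, m).$$

The effect of interest is $p(y \mid \mathrm{do}(x))$, and the inputs are

$$p(x, t \mid y), \qquad p(\mathbf z \mid \mathrm{do}(t), y), \qquad p(y \mid z_1), \ \dots, \ p(y \mid z_m). \tag{3}$$

The first input is a case-control study. The second is a case-control study of the risk factors $\mathbf Z$ nested in a trial on the cluster. The others report the risk of the outcome by one risk factor at a time.

**Theorem 8 (Few rounds).** *If $\mathcal T$ is latent-free and $\mathrm{rd}(\mathcal T) \le k$, then $\mathcal H_k[\mathcal T]$ is identifiable.*

**Theorem 9 (Many rounds).** *If $\mathcal T$ contains an alternating path with $k+1$ periods, or a vertex that is both a receiver and an emitter, then $\mathcal H_k[\mathcal T]$ is not identifiable.*

In particular, for a longitudinal structure with $n$ periods, $\mathcal H_k[\mathcal T]$ is identifiable if and only if $n \le k$.

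To see where the threshold comes from, suppose that two models agree on (3) but disagree on $p(y)$. The first input passes this discrepancy unchanged to $p(\mathbf t, y)$. With $n$ rounds, formula (2) passes it to $p(y \mid \mathrm{do}(\mathbf t))$, magnified at most $2n+1$ times. The second input passes it to $p(\mathbf z)$, where it is divided among $m$ independent variables. By the remaining inputs, each of the $m$ shares must exceed the original discrepancy. This is impossible when $2n+1 \le m$. Theorem 9 shows that one more period gives enough magnification for the discrepancy to sustain itself.

Several ingredients are classical. We measure discrepancies in Hilbert's projective metric, which positive kernels contract (Birkhoff, 1957). That a cycle of conditional distributions can determine a marginal is familiar from Arnold and Press (1989), and Evans and Didelez (2015) used graphical constraints to recover a marginal generically from case-control data. The magnification factor is a condition number in the spirit of Schulman and Srivastava (2016) and Gordon et al. (2021). In their work it governs numerical accuracy, whereas here it decides exact identifiability. The proof of Theorem 9 uses the $h$-transform of Doob (1957) and the one-time pad (Shannon, 1949).

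## 4. Limits of Graph Reduction

The threshold results answer our main question. The proofs for this section are in Appendix B.

**Theorem 10 (Incompressibility).**

- *(a) Longitudinal structures with different numbers of periods are not interchangeable.*
- *(b) A longitudinal structure is not interchangeable with any latent-free structure that has fewer vertices.*
- *(c) For every map from structures to a finite set, there are two longitudinal structures with the same image and a host in which exactly one of them gives identifiability. In particular, there is no $N$ such that every structure is interchangeable with one of at most $N$ vertices, even if latent vertices are allowed.*

Part (c) also covers reductions that rewrite the inputs or the surrounding graph. No reduction can be identification invariant in all hosts if it retains only a bounded amount of information about the cluster.

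There is also a consequence for top-down modeling, where the inside of a cluster is left unspecified. Consider latent-free structures whose receivers and emitters are disjoint. In $\mathcal H_k$, all such structures with at most $2k+1$ vertices give identifiability, but one with $2k+2$ vertices does not. Checking small structures therefore cannot certify identifiability for the whole class.

In $\mathcal H_k$, the cluster has one parent and one child, but the number of inputs grows with $k$, and the latent variable acquires many children. Neither feature is needed. Let $\mathcal H_k^*$ be obtained from $\mathcal H_k$ by three changes:

1. Regard $U$ as a member of $\mathbf V$ that appears in no input.
2. Add vertices $W_1, \dots, W_{m-1}$ with edges $Z_i \to W_i \leftarrow Z_{i+1}$.
3. Replace the inputs $p(y \mid z_2), \dots, p(y \mid z_m)$ by

$$p\big((z_i)_{i \in J} \mid (w_i)_{i \in J}\big) \quad \text{and} \quad p\big((w_i)_{i \in J} \mid (z_{i+1})_{i \in J}\big), \tag{4}$$

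where $J$ is in turn the set of odd and the set of even numbers in $\{1, \dots, m-1\}$.

The host $\mathcal H_k^*$ has no latent variables and exactly seven inputs.

**Theorem 11 (Seven inputs).** *Theorems 8 and 9 hold with $\mathcal H_k^*$ in place of $\mathcal H_k$. Hence Theorem 10 remains true if hosts are required to have seven inputs, no latent variables, and a cluster vertex with one parent and one child.*

## 5. Clustering with Prospective Inputs

The inputs (3) select on a descendant of the cluster, and they also report that descendant without the cluster. We now show that the number of rounds is irrelevant when both features are absent.

**Definition 12 (Prospective inputs).** The inputs of a host are *prospective* if, for every input $p(\mathbf a_i \mid \mathrm{do}(\mathbf b_i), \mathbf c_i)$,

- (a) $\mathbf C_i$ contains neither $T$ nor a descendant of $T$, and
- (b) if $\mathbf A_i$ contains a descendant of $T$, then $T \in \mathbf A_i \cup \mathbf B_i$.

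The *augmented inputs* are

$$\mathcal I^+ = \mathcal I' \cup \{p(\mathbf a_i \setminus t \mid \mathrm{do}(\mathbf b_i, t), \mathbf c_i) : T \in \mathbf A_i\}.$$

**Theorem 13 (Clustering with augmented inputs).** *Let $\mathcal H$ have prospective inputs, and let $\mathcal T$ be a latent-free structure in which no receiver is an emitter. Then $\mathcal H[\mathcal T]$ is identifiable if and only if the effect is identifiable from $(\mathcal G', \mathcal I^+)$.*

The proof is in Appendix C. Under prospective inputs, measuring the inside of such a cluster is worth exactly as much as repeating the study with an intervention on the cluster. A single vertex then suffices, and no d-separation conditions have to be checked. An identifying functional for the clustered problem is converted to one for the original problem by expanding each added input with (2).

## 6. Demonstrations

### 6.1 Exposure History in a Case-Control Study

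Let $Y$ be a disease and $U$ an unmeasured state of health. At clinic visit $i$, a marker $R_i$ is recorded and a medication $E_i$ is prescribed on the basis of the record so far. The visits form a longitudinal transit cluster. Suppose that we want the effect of an unrelated exposure $X$ and have the sources (3). Table 1 lists the conclusions of Theorems 8 and 9.

| Cluster | 3 risk factors | 5 risk factors | 7 risk factors |
|---|---|---|---|
| One visit | Yes | Yes | Yes |
| Two visits | No | Yes | Yes |
| Three visits | No | No | Yes |
| Four visits | No | No | No |
| Single vertex | No | No | No |

*Table 1: Identifiability of $p(y \mid \mathrm{do}(x))$ in $\mathcal H_1$, $\mathcal H_2$ and $\mathcal H_3$. Within a column, all rows have the same clustered graph and the same clustered inputs.*

### 6.2 Causal Model from an Atherosclerosis Study

Tabell et al. (2026a, Section 7.2) consider a graph with the edges $B \to L$, $B \to S$, $B \to M$, $L \to S$, $L \to H$, $L \to Y$, $S \to H$, $S \to M$, $H \to M$ and $M \to Y$. The inputs are $p(b, m, s, y)$ and $p(b, h, m, s)$. They observe that $p(y \mid \mathrm{do}(h))$ becomes identifiable when the cluster $M$ is opened into $M_1 \to M_2$.

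These inputs are prospective with respect to $M$, and $\mathcal I^+$ contains $p(b, s, y \mid \mathrm{do}(m))$. The truncated factorization gives

$$p(y \mid \mathrm{do}(h)) = \sum_{b, s, m} p(m \mid b, h, s)\, p(b, s, y \mid \mathrm{do}(m)).$$

By Theorem 13, the effect is identifiable for every latent-free structure of $M$ in which no receiver is an emitter, whatever its number of rounds.

## 7. Conclusion

We have shown that transit clusters cannot be compressed to a bounded size without changing identifiability in some data fusion problem. Even a fully recorded path with one outside parent and one outside child has to keep its length. Reductions of bounded size must therefore restrict the clusters or use properties of the host. Theorem 13 is a reduction of this kind.

Our results concern identifiability in the sense of Definition 1, and the proof of Theorem 8 uses the finiteness of the ranges. It establishes uniqueness and does not supply a do-calculus derivation. We do not know whether derivability by do-calculus also distinguishes infinitely many structures, or whether hosts without conditioning do. We have also not determined the smallest replacement of a longitudinal structure when latent vertices are allowed, although by Theorem 10 its size is unbounded.

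## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 7

(a) Take a topological order of $\mathbf T$ and list its receivers and emitters. By Definition 2(b), the list starts with a receiver and ends with an emitter. It thus consists of $2r$ maximal runs of one type, where $2r \le |\mathbf T|$. Cutting the topological order between consecutive runs gives an $r$-round ordering.

(b) No member of $\mathbf D_i$ is a receiver, so $\mathbf D_i$ is a function of the earlier sets and of its own dedicated error terms. The earlier sets and $\mathbf C$ contain no descendants of $\mathbf D_i$, so they are independent of these error terms. Hence

$$q(\mathbf d_i \mid \mathbf l_{\le i}, \mathbf d_{<i}) = \prod_{V \in \mathbf D_i} p(v \mid \mathrm{pa}(v)).$$

By the truncated factorization, the summand in (2) equals $p(\mathbf l, \mathbf a \mid \mathrm{do}(\mathbf b, \mathbf d), \mathbf c)$. The sum is therefore $p(\mathbf a \mid \mathrm{do}(\mathbf b, \mathbf d), \mathbf c)$. Since $\mathbf D$ contains every emitter, a further intervention on $\mathbf L$ changes nothing outside $\mathbf T$. ∎

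### A.2 Proof of Theorem 8

Let $\mathcal M_1$ and $\mathcal M_2$ be positive models that agree on the inputs. For a distribution $q$ with versions $q_1$ and $q_2$ in the two models, put

$$d[q] = \log \max (q_2/q_1) - \log \min (q_2/q_1).$$

This is zero exactly when $q_1 = q_2$. It has two further properties.

- (i) If $q_j'(b) = \sum_a K(b \mid a) q_j(a)$ for a positive kernel $K$ that does not depend on $j$, then $d[q'] \le d[q]$, and the inequality is strict unless $d[q] = 0$. Indeed, each value of $q_2'/q_1'$ is an average of all values of $q_2/q_1$ with positive weights.
- (ii) The quantity $d$ is additive over product distributions.

Let $\alpha$ and $\beta$ be the minimum and maximum of $p_2(y)/p_1(y)$. By the first input,

$$p_2(\mathbf t, y)/p_1(\mathbf t, y) = p_2(y)/p_1(y).$$

Hence the ratio of every marginal of $p(\mathbf t, y)$ lies in $[\alpha, \beta]$.

Apply (2) with $\mathbf A = \{Y\}$ and $\mathbf B = \mathbf C = \emptyset$. Each summand has $k+1$ such marginals in the numerator and $k$ in the denominator. The ratio of each summand between the models, and so the ratio of the sum, lies in $[\alpha^{k+1}/\beta^k,\ \beta^{k+1}/\alpha^k]$. For any fixed $\mathbf t$, this gives

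$$d[p(y \mid \mathrm{do}(\mathbf t))] \le (2k+1) \log(\beta/\alpha) = m\, d[p(y)].$$

The $Z_i$ are independent and are not affected by $\mathbf T$, so

$$\prod_i p(z_i) = \sum_y p(\mathbf z \mid \mathrm{do}(\mathbf t), y)\, p(y \mid \mathrm{do}(\mathbf t)).$$

The kernel in this sum is an input. By (i) and (ii),

$$\sum_{i=1}^m d[p(z_i)] \le m\, d[p(y)]. \tag{5}$$

Suppose that $d[p(y)] > 0$. Applying (i) to the input $p(y \mid z_i)$ gives $d[p(y)] < d[p(z_i)]$ for every $i$, which contradicts (5). Thus the models agree on $p(y)$ and, by the first input, on $p(x, y)$. Finally, $p(y \mid \mathrm{do}(x)) = p(y \mid x)$ because $X$ has no parents. ∎

### A.3 Proof of Theorem 9

Put $n = k+1$, so that $m = 2n-1$. We construct two models, indexed by $j = 1, 2$. We first define the probability laws that are needed, then realize them by structural equations, and finally compare the inputs and the causal effects.

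*Building blocks.* For $s, s' \in \{-1, 0, 1\}$, $0 < \eta < 1/2$ and $0 < \theta < \theta' < 1$, define

$$\gamma_1^{\eta,\theta}(\pm 1) = \eta, \qquad \gamma_1^{\eta,\theta}(0) = 1 - 2\eta, \qquad \gamma_2^{\eta,\theta}(s) = (1 + \theta s)\, \gamma_1^{\eta,\theta}(s),$$

$$M_1^{\theta,\theta'}(s' \mid s) = \frac{\theta}{\theta'} \mathbf 1\{s' = s\} + \frac13 \Big(1 - \frac{\theta}{\theta'}\Big), \qquad M_2^{\theta,\theta'}(s' \mid s) = \frac{1 + \theta' s'}{1 + \theta s}\, M_1^{\theta,\theta'}(s' \mid s).$$

These are positive probability distributions, because $\gamma_1$ has mean zero and $M_1(\cdot \mid s)$ has mean $s\theta/\theta'$. Both $\gamma_1$ and $\gamma_2$ give mass $2\eta$ to $\{-1, 1\}$.

Since $m < 2n$, comparing logarithmic derivatives at zero shows that some small $\theta \in (0,1)$ satisfies

$$\Big(\frac{1-\theta}{1+\theta}\Big)^n < (1-\theta)^m \quad \text{and} \quad (1+\theta)^m < \Big(\frac{1+\theta}{1-\theta}\Big)^n.$$

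Fix this $\theta$ and let $I = [(1-\theta)^m, (1+\theta)^m]$. Choose $0 < \theta_1 < \dots < \theta_{2n} < \theta$ so close to $\theta$ that

$$\Lambda_- := \prod_{i=1}^n \frac{1 - \theta_{2i}}{1 + \theta_{2i-1}} < \min I \quad \text{and} \quad \Lambda_+ := \prod_{i=1}^n \frac{1 + \theta_{2i}}{1 - \theta_{2i-1}} > \max I.$$

Let $\vartheta_1, \dots, \vartheta_m \in (\theta_{2n}, \theta]$ be arbitrary. The remaining parameters will be fixed in the order $\delta$, $h$, $(\zeta_1, \dots, \zeta_m)$, $\xi$, $\eta$. Here $h$ is a positive integer and the others lie in $(0, 1/2)$.

*A chain of states.* Let $P_j$ be the law of a Markov chain $\mathbf S = (S_1, \dots, S_{2n-1})$ with $S_1 \sim \gamma_j^{\eta,\theta_1}$. The transition from $S_l$ to $S_{l+1}$ is

$$\Pi_{j,l}(\cdot \mid s) = \begin{cases} M_j^{\theta_l,\theta_{l+1}}(\cdot \mid s) & \text{if } s \ne 0, \\ \gamma_j^{\eta,\theta_{l+1}} & \text{if } s = 0. \end{cases}$$

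Let $Q_j$ be the law in which the even-numbered states follow the same transitions, but each odd-numbered state is drawn afresh as the sign of a uniform element of $\{-h, \dots, h\}$. The laws $P_j$ and $Q_j$ will describe the observational and the interventional regime, respectively.

We define a kernel $F_j(y \mid \mathbf s)$ for $y \in \{0, \pm 1, \pm 2\}$ in two steps. Write $\omega = (-1, 1, \dots, -1, 1)$ for the alternating sequence of length $2n$.

1. Draw $S_{2n}$ from $\gamma_j^{\xi,\theta_{2n}}$ if $\mathbf s = \mathbf 0$, and from $M_j^{\theta_{2n-1},\theta_{2n}}(\cdot \mid s_{2n-1})$ otherwise.
2. Set $Y = 2S_{2n}$ with probability $1/2$ if $(\mathbf s, S_{2n}) = \pm\omega$, and with probability $\delta$ if not. With the remaining probability, set $Y = S_{2n}$.

Let $P_j(y)$ and $Q_j(y)$ be the averages of $F_j(y \mid \mathbf s)$ over $P_j(\mathbf s)$ and $Q_j(\mathbf s)$.

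The ratio between the two models is $1 + \theta_1 s_1$ for the first state, and $(1 + \theta_{l+1} s_{l+1})/(1 + \theta_l s_l)$ for every transition. Under $P_j$ these ratios telescope. Under $Q_j$ only every second one is present. With $s_{2n} = \operatorname{sgn} y$, we obtain

$$\frac{P_2(\mathbf s) F_2(y \mid \mathbf s)}{P_1(\mathbf s) F_1(y \mid \mathbf s)} = \frac{P_2(y)}{P_1(y)} = 1 + \theta_{2n} \operatorname{sgn} y, \tag{6}$$

$$\frac{Q_2(\mathbf s) F_2(y \mid \mathbf s)}{Q_1(\mathbf s) F_1(y \mid \mathbf s)} = \prod_{i=1}^n \frac{1 + \theta_{2i} s_{2i}}{1 + \theta_{2i-1} s_{2i-1}} \in [\Lambda_-, \Lambda_+]. \tag{7}$$

The ratio $v(y) = Q_2(y)/Q_1(y)$ is the average of (7) over $\mathbf s$ with weights proportional to $Q_1(\mathbf s) F_1(y \mid \mathbf s)$. The product in (7) equals $\Lambda_+$ at $\omega$ and $\Lambda_-$ at $-\omega$.

Under $Q_1$ and step 1, each of $\omega$ and $-\omega$ has probability at least a constant $c_0 > 0$ that depends only on $n$ and the $\theta_l$. This is because their odd-numbered states have probability $h/(2h+1) \ge 1/3$ and their transitions all use $M_1$. In the average for $v(2)$, the sequence $\omega$ thus has weight at least $c_0/2$, while all others together have weight at most $\delta$. The same holds for $-\omega$ and $v(-2)$. We may therefore fix $\delta$ and constants $\lambda_\pm$ such that, for all $h$, $\xi$ and $\eta$,

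$$v(-2) \le \lambda_- < \min I \quad \text{and} \quad \max I < \lambda_+ \le v(2). \tag{8}$$

*The risk factors.* Let $\mathbf Z$ have the law $\mu_j(\mathbf z) = \prod_i \gamma_j^{\zeta_i,\vartheta_i}(z_i)$. Then

$$\rho(\mathbf z) := \mu_2(\mathbf z)/\mu_1(\mathbf z) = \prod_i (1 + \vartheta_i z_i) \in I.$$

We next specify the intended law of $Y$ given $\mathbf Z$ in each regime.

For the interventional regime, choose a distribution $g_1(\cdot \mid \mathbf z)$ with $\sum_y g_1(y \mid \mathbf z) v(y) = \rho(\mathbf z)$. To do so, place mass $\epsilon$ on each of the five values and divide the remaining mass between $-2$ and $2$. By (8), a suitable division exists if

$$\frac{\rho(\mathbf z) - \epsilon \sum_y v(y)}{1 - 5\epsilon} \in [\lambda_-, \lambda_+].$$

Since $\rho \in I$ and $v \in [\Lambda_-, \Lambda_+]$, this holds for some $\epsilon \in (0, 1/5)$ that depends only on the constants fixed so far. Put

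$$g_2(y \mid \mathbf z) = g_1(y \mid \mathbf z)\, v(y)/\rho(\mathbf z). \tag{9}$$

This is a probability distribution with entries at least $\epsilon \Lambda_-/\Lambda_+$. Also, for $\mathbf s \ne \mathbf 0$, the value $F_j(y \mid \mathbf s)$ is at least $\delta$ times the least entry of $M_j^{\theta_{2n-1},\theta_{2n}}$. Hence there is $c \in (0, 1/2)$, independent of $h$, $\zeta_i$, $\xi$ and $\eta$, such that

$$g_j(y \mid \mathbf z) \ge c \ \text{ for all } \mathbf z, \qquad F_j(y \mid \mathbf s) \ge c \ \text{ for all } \mathbf s \ne \mathbf 0. \tag{10}$$

Now fix any $h$, $\zeta_1, \dots, \zeta_m$ and $\xi$ with

$$\frac{1}{2h+1} < \frac c2, \qquad 2\sum_i \zeta_i < c, \qquad 2\xi < \min_{j, \mathbf z} \mu_j(\mathbf z). \tag{11}$$

For the observational regime, define $f_j(y \mid \mathbf z)$ by

$$\mu_j(\mathbf z) f_j(y \mid \mathbf z) = P_j(y) \prod_{i=1}^m M_j^{\theta_{2n},\vartheta_i}(z_i \mid \operatorname{sgn} y) \qquad (y \ne 0), \tag{12}$$

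and let $f_j(0 \mid \mathbf z) = 1 - \sum_{y \ne 0} f_j(y \mid \mathbf z)$. Then $\sum_{\mathbf z} \mu_j(\mathbf z) f_j(y \mid \mathbf z) = P_j(y)$ for every $y$. As $\eta \to 0$, the law $P_j(y)$ tends to $F_j(y \mid \mathbf 0)$, which is positive and gives mass $2\xi$ to $y \ne 0$. By (11), every entry of $f_j$ therefore tends to a positive limit.

*The mechanism of the outcome.* Let $a = P_j(\mathbf S \ne \mathbf 0)$ and $b = Q_j(\mathbf S = \mathbf 0)$. Neither depends on $j$. We have $b < c/2$ by (11), and $a \to 0$ as $\eta \to 0$. Fix $\eta$ so small that $a < 1/2$ and $a < f_j(y \mid \mathbf z)$ for all $j$, $y$ and $\mathbf z$.

For $\mathbf z \ne \mathbf 0$, define

$$K_j(y \mid \mathbf s, \mathbf z) = \frac{1}{1-a-b} \begin{cases} (1-b) f_j(y \mid \mathbf z) - a\, g_j(y \mid \mathbf z) & \text{if } \mathbf s = \mathbf 0, \\ (1-a) g_j(y \mid \mathbf z) - b\, f_j(y \mid \mathbf z) & \text{if } \mathbf s \ne \mathbf 0. \end{cases}$$

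For $\mathbf z = \mathbf 0$, define $K_j$ by the equation

$$\sum_{\mathbf z} \mu_j(\mathbf z) K_j(y \mid \mathbf s, \mathbf z) = F_j(y \mid \mathbf s). \tag{13}$$

In all cases, $K_j$ sums to one over $y$. For $\mathbf z \ne \mathbf 0$, direct substitution gives

$$\sum_{\mathbf s} P_j(\mathbf s) K_j(y \mid \mathbf s, \mathbf z) = f_j(y \mid \mathbf z), \tag{14}$$

$$\sum_{\mathbf s} Q_j(\mathbf s) K_j(y \mid \mathbf s, \mathbf z) = g_j(y \mid \mathbf z). \tag{15}$$

Equation (14) also holds for $\mathbf z = \mathbf 0$, since both of its sides average to $P_j(y)$ over $\mu_j$.

We check that $K_j$ is positive, using $1 - a - b > 0$.

- If $\mathbf s \ne \mathbf 0$ and $\mathbf z \ne \mathbf 0$, then $(1-a) g_j \ge c/2 > b \ge b f_j$. These entries therefore lie in $(0, 1)$.
- If $\mathbf s \ne \mathbf 0$ and $\mathbf z = \mathbf 0$, then (10), (11) and (13) give $\mu_j(\mathbf 0) K_j \ge c - 2\sum_i \zeta_i > 0$. These entries also lie in $(0,1)$.
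- If $\mathbf s = \mathbf 0$, then (14) and the two previous cases give $(1-a) K_j \ge f_j - a > 0$.

*Constructing the models.* Suppose first that $\mathcal T$ contains the path (1). Let $X$ and all members of $\mathbf T$ outside the path be independent fair coins, and let $\mathbf Z \sim \mu_j$. Addition and subtraction below are modulo $2h+1$, with residues in $\{-h, \dots, h\}$.

The variable $U$ has the following independent components: uniform residues $\Gamma_1, \dots, \Gamma_n$, and responses $\Phi_i(s) \sim \Pi_{j,2i-1}(\cdot \mid s)$ for $1 \le i < n$ and $s \in \{-1, 0, 1\}$. The structural equations are as follows.

- The receivers are $R_1 = \Gamma_1$ and $R_{i+1} = \big(\Phi_i(\operatorname{sgn}(E_i - \Gamma_i)),\ \Gamma_{i+1}\big)$.
- The emitter $E_i$ uses its dedicated error term to draw a state $S$ and an independent uniform $N \in \{1, \dots, h\}$. For $i = 1$, the state has law $\gamma_j^{\eta,\theta_1}$. For $i > 1$, it has law $\Pi_{j,2i-2}(\cdot \mid s)$, where $s$ is the first component of $R_i$. Then $E_i = \Gamma_i + SN$, where $\Gamma_i$ is read from $R_i$.
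- The outcome computes $S_{2i-1} = \operatorname{sgn}(E_i - \Gamma_i)$ for $i \le n$, and $S_{2i} = \Phi_i(S_{2i-1})$ for $i < n$, from the emitters and $U$. It then draws $Y$ from $K_j(\cdot \mid \mathbf S, \mathbf Z)$.

Every equation uses only parents in the graph.

Without interventions, $\mathbf S$ has law $P_j$ and is a function $\mathbf s(\mathbf t)$ of the cluster. Each value of $(R_1, E_1, \dots, R_n, E_n)$ corresponds to exactly one choice of $\mathbf s$, of the residues $\Gamma_i$, and of the numbers $N$ attached to the nonzero odd-numbered states. Hence

$$p_j(x, \mathbf t, \mathbf z, y) = \kappa(\mathbf t)\, P_j(\mathbf s(\mathbf t))\, \mu_j(\mathbf z)\, K_j(y \mid \mathbf s(\mathbf t), \mathbf z), \tag{16}$$

where $\kappa > 0$ does not depend on $j$. In particular, both models are positive.

Under $\mathrm{do}(\mathbf t)$, the differences $e_i - \Gamma_i$ are independent uniform residues, and they are independent of the responses. Thus $\mathbf S$ has law $Q_j$ for every $\mathbf t$. In both regimes, $\mathbf S$ is independent of $\mathbf Z$.

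If $\mathcal T$ instead has a vertex that is both a receiver and an emitter, let this vertex be the vector $(R_1, E_1, \dots, R_n, E_n)$. It is computed from $U$ and its dedicated error term by the same equations, and $Y$ reads the $E_i$ from it. All of the preceding statements remain true.

*Equality of input distributions.* By (13) and (16),

$$p_j(x, \mathbf t, y) = \kappa(\mathbf t)\, P_j(\mathbf s(\mathbf t))\, F_j(y \mid \mathbf s(\mathbf t)).$$

By (6), the ratio of these between the models depends only on $y$. So the models agree on $p(x, \mathbf t \mid y)$.

For $\mathbf z \ne \mathbf 0$, equations (13) and (15) give

$$p_j(\mathbf z \mid \mathrm{do}(\mathbf t), y) = \mu_j(\mathbf z)\, g_j(y \mid \mathbf z)/Q_j(y).$$

By (9), this does not depend on $j$. Equality at $\mathbf z = \mathbf 0$ follows by normalization.

For $y \ne 0$, equations (12) and (14) give

$$p_j(y \mid z_i) = P_j(y)\, M_j^{\theta_{2n},\vartheta_i}(z_i \mid \operatorname{sgn} y) \big/ \gamma_j^{\zeta_i,\vartheta_i}(z_i).$$

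Its ratio between the models is

$$(1 + \theta_{2n} \operatorname{sgn} y) \cdot \frac{1 + \vartheta_i z_i}{1 + \theta_{2n} \operatorname{sgn} y} \cdot \frac{1}{1 + \vartheta_i z_i} = 1.$$

Equality at $y = 0$ follows by normalization.

*Difference of causal effects.* We have $p_j(y \mid \mathrm{do}(x)) = P_j(y)$. By (6), the two values at $y = 1$ differ by the factor $1 + \theta_{2n}$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 10

(a) If the structures have $n < n'$ periods, then $\mathcal H_n$ separates them by Theorems 8 and 9.

(b) Let $\mathcal T$ be longitudinal with $n$ periods, and let $\mathcal T^*$ be latent-free with fewer than $2n$ vertices. If some receiver of $\mathcal T^*$ is an emitter, then $\mathcal H_n[\mathcal T]$ is identifiable and $\mathcal H_n[\mathcal T^*]$ is not. Otherwise, Lemma 7(a) gives $1 \le \mathrm{rd}(\mathcal T^*) \le n-1$. Then $\mathcal H_{n-1}[\mathcal T^*]$ is identifiable and $\mathcal H_{n-1}[\mathcal T]$ is not.

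(c) Two of the infinitely many paths (1) have the same image, and (a) applies to them. The last claim follows because, up to isomorphism, there are only finitely many structures with at most $N$ vertices. ∎

### B.2 Proof of Theorem 11

For indices $i$ of the same parity, the triples $(Z_i, W_i, Z_{i+1})$ are independent. Two models therefore agree on (4) if and only if they agree on every $p(z_i \mid w_i)$ and every $p(w_i \mid z_{i+1})$.

*Identifiability.* Inequality (5) is derived as before. If $d[p(y)] > 0$, property (i) gives

$$d[p(y)] < d[p(z_1)] \le d[p(w_1)] \le d[p(z_2)] \le \dots \le d[p(z_m)].$$

This contradicts (5), and the proof ends as in Appendix A.2.

*Adding the variables $W_i$.* For non-identifiability, we use the freedom in the choice of $\vartheta_i$ and $\zeta_i$ in Appendix A.3. Take

$$\theta_{2n} < \vartheta_1 < \vartheta_1' < \vartheta_2 < \dots < \vartheta_{m-1}' < \vartheta_m \le \theta.$$

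We choose $\zeta_m, \zeta_{m-1}', \zeta_{m-1}, \dots, \zeta_1', \zeta_1$ in this order, with every $\zeta_i < c/(2m)$. Write $\mu_{j,i} = \gamma_j^{\zeta_i,\vartheta_i}$ and $\nu_{j,i} = \gamma_j^{\zeta_i',\vartheta_i'}$.

For a given $i$, define a law of $(W_i, Z_{i+1})$ by

$$\pi_j(w, z') = \nu_{j,i}(w)\, M_j^{\vartheta_i',\vartheta_{i+1}}(z' \mid w) \qquad (w \ne 0).$$

Complete it at $w = 0$ so that $z'$ has marginal $\mu_{j,i+1}$. The result is positive for small $\zeta_i'$, and $w$ has marginal $\nu_{j,i}$. Extend it to a law of $(Z_i, W_i, Z_{i+1})$ by

$$\pi_j(z, w, z') = \mu_{j,i}(z)\, M_j^{\vartheta_i,\vartheta_i'}(w \mid z)\, \mu_{j,i+1}(z') \qquad (z \ne 0).$$

Complete this at $z = 0$ so that $(w, z')$ has marginal $\pi_j(w, z')$. The result is positive for small $\zeta_i$.

The marginal of $(z, z')$ is $\mu_{j,i}(z) \mu_{j,i+1}(z')$. This is immediate for $z \ne 0$ and follows by subtraction for $z = 0$. Drawing $W_i$ from $\pi_j(w \mid z, z')$ therefore realizes $\pi_j$. The first formula shows that $\pi_j(w \mid z')$ does not depend on $j$ for $w \ne 0$. The second shows that $\pi_j(z \mid w)$ does not depend on $j$ for $z \ne 0$. The zero values follow by normalization.

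*Positivity with $U \in \mathbf V$.* The receivers in Appendix A.3 are deterministic given their parents, which positivity no longer permits. We change their representation using response tables (Balke and Pearl, 1994), separately in each model.

Let $q(\mathbf r, y \mid \mathbf e, \mathbf z)$ be the law of $(R_1, \dots, R_n, Y)$ given $\mathbf z$ under $\mathrm{do}(e_1, \dots, e_n)$. It is positive. The inputs and the causal effect depend on the mechanisms of $U$, the $R_i$ and $Y$ only through $q$. It suffices to realize $q$ with positive mechanisms.

A *table* lists a value of $R_1$ and, for every $i < n$ and every $e_i$, a value of $R_{i+1}$. Each $\mathbf e$ selects one entry for each receiver. The original $U$ induces a law on tables under which the selected entries have law $q(\mathbf r \mid \mathbf e)$. The joint law of the responses $\Phi_i(s)$ is positive, so it is a mixture with a uniform component of positive weight. Within this component, the selected entries are jointly uniform for every $\mathbf e$. Replacing the component by the uniform law on all tables gives a positive law $\tau$ on tables with the same $q(\mathbf r \mid \mathbf e)$.

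Let $C_\varepsilon$ be the channel that keeps its input with probability $1 - \varepsilon$ and otherwise outputs a uniform value. Its inverse matrix preserves total mass and tends to the identity as $\varepsilon \to 0$. Apply $C_\varepsilon^{-1}$ to every coordinate of $\tau$ and to every receiver coordinate of $q$. For small $\varepsilon > 0$, the results $\tau'$ and $q'$ are positive distributions. The operation commutes with marginalization, so under $\tau'$ the entries selected by $\mathbf e$ have law $q'(\mathbf r \mid \mathbf e)$.

Now let $U$ be a table drawn from $\tau'$. Let each $R_i$ be its selected entry passed through $C_\varepsilon$. Draw $Y$ from $q'(y \mid \mathbf r, \mathbf e, \mathbf z)$, evaluated at the selected entries of $U$. These mechanisms are positive and reproduce $q$. As before, they can be merged into one vertex when a receiver is also an emitter. ∎

## Appendix C. Proof for Section 5

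**Proof of Theorem 13.** Assume first that the effect is identifiable from $(\mathcal G', \mathcal I^+)$. Take two positive models for $\mathcal H[\mathcal T]$ that agree on its inputs. Treating $\mathbf T$ as one vector-valued variable turns them into positive models for $\mathcal G'$ that agree on $\mathcal I'$. By Definition 12(a) and Lemma 7(b), they also agree on the added inputs. Hence they agree on the effect.

Assume next that positive models $\mathcal M_1'$ and $\mathcal M_2'$ for $\mathcal G'$ agree on $\mathcal I^+$ but not on the effect. Then there are values $t^*$, $\mathbf x$ and $\mathbf y$ with

$$p_1'(t^*, \mathbf y \mid \mathrm{do}(\mathbf x)) \ne p_2'(t^*, \mathbf y \mid \mathrm{do}(\mathbf x)). \tag{17}$$

*Constructing the models.* We split $T$ into its natural value and a fixed value, as in Richardson and Robins (2013). Choose a directed path $\mathcal P$ in $\mathcal T$ from a receiver $R$ to an emitter. If $\mathcal G'$ has a directed path from $T$ to $\mathbf Y$ that avoids $\mathbf X$, continue $\mathcal P$ along it. Define $\mathcal M_j$ as follows.

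- Each member of $\mathbf V \setminus \mathbf T$ has a *main component*. It follows its equation in $\mathcal M_j'$, applied to the main components of its parents and with $T$ replaced by $t^*$. The members of $\mathbf U$ in these equations keep their laws.
- The receiver $R$ evaluates the equation of $T$ in $\mathcal M_j'$ and forms the indicator $\chi$ that the result is $t^*$.
- Each vertex of $\mathcal P$ carries a bit. The bit of $R$ is $\chi$, and each later bit is the preceding one, in every case flipped independently with probability $1/4$. Inside $\mathbf T$, the bit is the whole value of the variable. Outside $\mathbf T$, it is a second component.
- The other members of $\mathbf T$ are independent fair coins.

For any set $\mathbf W$ of main components and any intervention outside $\mathbf T$, we have

$$p_j(\chi = 1, \mathbf w \mid \mathrm{do}(\mathbf b)) = p_j'(t^*, \mathbf w \mid \mathrm{do}(\mathbf b)), \qquad p_j(\mathbf w \mid \mathrm{do}(\mathbf b)) = p_j'(\mathbf w \mid \mathrm{do}(\mathbf b, t^*)). \tag{18}$$

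On the right-hand sides, $\mathbf b$ stands for its main components. The main components have a positive joint law by (18), and every bit is noisy. Thus $\mathcal M_j$ is positive.

*Equality of input distributions.* By Definition 12(a), the members of $\mathbf C_i$ carry no bits, and their law is unaffected by fixing $T$. We may therefore condition on $\mathbf c_i$ in both equations of (18). There are three cases.

- If $T \in \mathbf A_i$, the original and the added input determine, through (18), the conditional law of $\chi$ and the main components of $\mathbf A_i \setminus T$. The bits are generated from $\chi$ and the intervened values by a kernel that is the same in both models.
- If $T \in \mathbf B_i$, the main components follow the original input at $t^*$. The bits depend only on intervened values and independent noise.
- Otherwise, Definition 12(b) shows that $\mathbf A_i$ contains no descendant of $T$, so the input is unchanged.

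In each case the models agree on the input.

*Difference of causal effects.* If $\mathcal P$ reaches $\mathbf Y$, then under $\mathrm{do}(\mathbf x)$ its last bit is $\chi$ passed through a fixed invertible channel. The law of $\mathbf Y$ then determines $p_j(\chi = 1, \mathbf y \mid \mathrm{do}(\mathbf x))$, which differs between the models by (17) and (18). If $\mathcal P$ does not reach $\mathbf Y$, then

$$p_j(\mathbf y \mid \mathrm{do}(\mathbf x)) = p_j'(\mathbf y \mid \mathrm{do}(\mathbf x, t^*)) = p_j'(\mathbf y \mid \mathrm{do}(\mathbf x)),$$

and these effects differ by assumption. ∎
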